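\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[left=3.25cm,right=3.25cm]{geometry}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1]{\par\noindent{\bf #1:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{cov}

\title{Partial copula tests with estimated conditional distributions:\\
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial copula method tests conditional independence by computing an
ordinary independence statistic from estimated conditional ranks. The main
theorem of Bergsma (2011) asserts that the estimation is asymptotically
negligible whenever the two conditional distribution functions are estimated
at rates $n^{-\beta_1}$ and $n^{-\beta_2}$ with $\beta_1,\beta_2>0$. We show
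that the theorem is false. Under its assumptions, the covariance test with
Nadaraya--Watson estimators can reject a true null hypothesis with probability
tending to one. We then prove a corrected theorem under the null hypothesis,
in which the published remainder $n^{-\min(\beta_1,\beta_2)}$ acquires the
extra term $n^{1/2-\beta_1-\beta_2}$. It covers all five statistics of the
original paper, including the discontinuous and the degenerate ones, and its
proof uses only first and second moments. Examples show that the new remainder
is attained and why the assumptions have to be changed.
\end{abstract}

\section{Introduction}

Suppose we observe $n$ independent copies of $(X,Y,Z)$, where $Y$ and $Z$ are
real and $X$ is arbitrary, and wish to test the hypothesis $Y\ind Z|X$. Assume
throughout that the conditional distribution functions $F_{Y|X}(\cdot|x)$ and
$F_{Z|X}(\cdot|x)$ are continuous. Then the conditional ranks
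\[
   U=F_{Y|X}(Y|X),\qquad V=F_{Z|X}(Z|X)
\]
are uniform on $[0,1]$, and their joint law is called the partial copula
(Bergsma, 2004, 2011). Under the hypothesis, $V$ remains uniform given $(X,Y)$
and $U$ remains uniform given $(X,Z)$, so that
\begin{equation}\label{null}
   V\ind(X,Y),\qquad U\ind(X,Z),\qquad\mbox{and in particular}\quad U\ind V .
\end{equation}
This suggests applying a test of independence to the estimated ranks
$\hat U_i=\hat F_{Y|X}(Y_i|X_i)$ and $\hat V_i=\hat F_{Z|X}(Z_i|X_i)$, which we
take to lie in $[0,1]$.

Theorem~1 of Bergsma (2011) claims that, for a large class of statistics,
any polynomial rates of estimation allow us to treat $(\hat U_i,\hat V_i)$ as
if they were $(U_i,V_i)$. No proof of this statement at its full strength can
be given, because it is false (Section~\ref{sec-counter}). What we prove
instead, in Section~\ref{sec-main}, has stronger hypotheses and one more term
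in the remainder. Section~\ref{sec-sharp} shows why these changes are needed.

The proof rests on a simple observation. The effect of estimation is the sum
of two terms that are linear in the errors and one term that involves their
product. The linear terms average out by~(\ref{null}). In the product term the
two errors are dependent, as both depend on the $X_i$. However, estimation can
change the order of $U_i$ and $U_j$ only if these are close. So the first
error is bounded by a function of the $U_i$ alone, and the second by a function
of the $V_i$ alone. These two bounds are independent, and their means multiply.

The closest earlier work is the following. The three-term decomposition, the
treatment of the linear terms by conditioning, and the condition on the
product of the two rates are taken from Shah and Peters (2020), who studied
the covariance of regression residuals. Petersen and Hansen (2021) carried
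this approach over to the partial copula, for correlations between Lipschitz
functions of $U$ and $V$. For such statistics the sufficiency of the product
condition is due to them. What we add, besides the counterexamples, is the use
of independent bounds to reach discontinuous and degenerate statistics of
higher order, with an explicit remainder. This needs no sample splitting, no
smoothness of the estimators and no empirical process theory. Portier and
Segers (2018) use smooth estimators and Donsker classes to show that estimation
is negligible for the empirical copula away from the boundary; they take $X$
real, but allow any conditional copula that does not depend on $x$. Partial
association measures are studied by Gijbels, Omelka and Veraverbeke (2015), and
other tests built on conditional ranks by Song (2009) and Cai, Li and Zhang
(2022).

We also use some older ideas. Bounding a second moment by counting
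overlapping index sets goes back to Hoeffding (1948a). The representations of
the degenerate statistics as averages of squares come from Hoeffding (1948b),
Blum, Kiefer and Rosenblatt (1961) and Bergsma (2006).

\section{The effect of estimating the conditional ranks}

We recall the statistics in Section~\ref{sec-stat} and refute the published
claim in Section~\ref{sec-counter}. The corrected theorem is in
Section~\ref{sec-main}, and a version for rougher kernels is in
Section~\ref{sec-rough}.

\subsection{The test statistics}\label{sec-stat}

For $I=(i_1,\ldots,i_r)\in\{1,\ldots,n\}^r$ write
$U_I=(U_{i_1},\ldots,U_{i_r})$. Given kernels $s$ and $t$ on $[0,1]^r$, let
\[
   \theta(U,V)=E\,s(U_1,\ldots,U_r)\,t(V_1,\ldots,V_r),\qquad
   \hat\theta(U,V)=\frac1{n^r}\sum_I s(U_I)\,t(V_I).
\]
Our object of study is the gap
\[
   G_n=\hat\theta(\hat U,\hat V)-\hat\theta(U,V).
\]
Put $\phi(z_1,z_2,z_3)=\one(z_2\le z_1)-\one(z_3\le z_1)$ and
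$a(z)=|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|$. The five statistics in Bergsma
(2011) have $s=t$, given by
\begin{center}
\begin{tabular}{ll}
covariance & $(z_1-z_2)/\sqrt2$\\
Kendall's $\tau$ & $\sign(z_1-z_2)$\\
Hoeffding's $\Delta$ & $\frac12\phi(z_1,z_2,z_3)\phi(z_1,z_4,z_5)$\\
$\kappa$ (Bergsma, 2006) & $\frac12a(z)$\\
$\tau^*$ (Bergsma \& Dassios, 2014) & $\sign a(z)$.
\end{tabular}
\end{center}
We also need the Blum--Kiefer--Rosenblatt coefficient $R$, for which $r=6$,
$s$ is as for $\Delta$, and $t(z)=\frac12\phi(z_6,z_2,z_3)\phi(z_6,z_4,z_5)$.

Call a kernel {\em regular} if it is Lipschitz, or if it depends on $z$ only
through the signs of the differences $z_k-z_l$. Regular kernels are bounded.
All the kernels above are regular. To see this for $\tau^*$, use
$|x-y|=\int_0^1[\one(x\le u)-\one(y\le u)]^2du$ to obtain
\begin{equation}\label{aint}
   a(z)=-2\int_0^1[\one(z_1\le u)-\one(z_4\le u)]\,
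                  [\one(z_2\le u)-\one(z_3\le u)]\,du .
\end{equation}
Each bracket is plus or minus the indicator of an interval, so the ordering of
the $z_k$ determines $\sign a(z)$. All the kernels above also have mean zero,
since each changes sign under an exchange of two arguments.

For $f,g\in\mathbb R^n$, with bars denoting averages, let
\[
   \cov_n(f,g)=\frac1n\sum_i(f_i-\bar f)(g_i-\bar g)
              =\frac1{2n^2}\sum_{i,l}(f_i-f_l)(g_i-g_l).
\]
Let $c(u,v)$ be this covariance for $f_i=\one(U_i\le u)$ and
$g_i=\one(V_i\le v)$. The second expression for $\cov_n$, together
with~(\ref{aint}), gives
\begin{equation}\label{squares}
   \hat\Delta=\frac1n\sum_jc(U_j,V_j)^2,\qquad
   \hat R=\frac1{n^2}\sum_{j,k}c(U_j,V_k)^2,\qquad
   \frac{\hat\kappa}4=\int_0^1\!\!\int_0^1c(u,v)^2\,du\,dv .
\end{equation}

For $\tau^*$ only, we quote an algebraic identity. Let a tilde denote the
$U$-statistic version, that is, the average over the $I$ with distinct entries.
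For any $n\ge6$ points with no ties in either coordinate,
\begin{equation}\label{identity}
   \tilde\tau^*=12\tilde\Delta+24\tilde R .
\end{equation}
This is stated, in other normalizations, by Drton, Han and Shi (2020, p.~3225)
and Even-Zohar (2020, Section~6). It goes back to Yanagimoto (1970).

\subsection{The published claim and a counterexample}\label{sec-counter}

The assumptions of Bergsma (2011) are these.
\begin{itemize}
\item[A1:] The discontinuities of $s$ and $t$ form Lebesgue null sets.
\item[A2:] $\hat\theta(U,V)-\theta(U,V)=O_p(n^{-\alpha})$, where $\alpha>0$.
\item[A3:] The errors of $\hat F_{Y|X}$ and $\hat F_{Z|X}$ are
$O_p(n^{-\beta_1})$ and $O_p(n^{-\beta_2})$, uniformly on compact sets, where
$\beta_1,\beta_2>0$.
\end{itemize}
The conclusion drawn from them is
\begin{equation}\label{claim}
   n^\alpha G_n=O_p\big(n^{-\min(\beta_1,\beta_2)}\big).
\end{equation}
Our counterexample uses a statistic and an estimator recommended in that
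paper. The estimator is
\[
   \hat F_{Y|X}(y|x)=\frac{\sum_iK((x-X_i)/h_1)\,\one(Y_i\le y)}
                          {\sum_iK((x-X_i)/h_1)},
\]
with $K$ the standard normal density, and likewise for $Z$ with bandwidth
$h_2$.

\begin{theorem}\label{th-counter}
Let $X$, $U$, $V$ be independent, with $X$ uniform on $\{0,1\}$ and $U,V$
uniform on $[0,1]$. Set $Y=X+U$ and $Z=X+V$, so that $Y\ind Z|X$. Let
$\beta_1,\beta_2>0$ satisfy $\beta_1+\beta_2<1/2$, take
$h_k=(2\beta_k\log n)^{-1/2}$, and let $\theta$ be the covariance. Then
{\rm A1--A3} hold with $\alpha=1/2$, but $\sqrt n\,G_n\to\infty$ in
probability. Moreover, the permutation $p$-value of
$\hat\theta(\hat U,\hat V)$ tends to zero in probability.
\end{theorem}

\begin{proof}{Proof}
The conditional ranks are $U$ and $V$, and A1 and A2 are clear. The estimator
gives relative weight $1$ to observations with $X_i=x$ and $n^{-\beta_k}$ to
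the others. The two group proportions, and the empirical distribution
functions within the groups, have uniform error $O_p(n^{-1/2})$. Hence, with
$\gamma_k=1/(1+n^{\beta_k})$,
\begin{equation}\label{mix}
   \hat F_{Y|X}(y|x)=(1-\gamma_1)F_{Y|X}(y|x)+\gamma_1F_{Y|X}(y|1-x)
   +O_p(n^{-1/2})
\end{equation}
uniformly in $x\in\{0,1\}$ and $y$, and similarly for $Z$. This proves A3.
Since $F_{Y|X}(Y|1-X)=X$, we have $\hat U_i=U_i+\gamma_1(X_i-U_i)$ and
$\hat V_i=V_i+\gamma_2(X_i-V_i)$ up to a uniform error $O_p(n^{-1/2})$. Up to an
error of that order, $G_n$ therefore equals
\begin{equation}\label{three}
   \gamma_1\cov_n(X-U,V)+\gamma_2\cov_n(U,X-V)+\gamma_1\gamma_2\cov_n(X-U,X-V).
\end{equation}
The corresponding population covariances are $0$, $0$ and $1/4$. So both $G_n$
and $\hat\theta(\hat U,\hat V)$ are $\gamma_1\gamma_2/4+O_p(n^{-1/2})$, while
$\sqrt n\,\gamma_1\gamma_2\to\infty$.

Under a random permutation of the $\hat V_i$, the statistic has mean zero and
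variance $\cov_n(\hat U,\hat U)\cov_n(\hat V,\hat V)/(n-1)\le1/(n-1)$. By
Chebyshev's inequality the $p$-value tends to zero.
\end{proof}

The published argument goes wrong in two places. It derives a relative error
$O_p(n^{-\min(\beta_1,\beta_2)})$ for each summand from continuity, which gives
no rate. It then takes this error outside the sum, although the error depends
on $I$ and the sum is small only through cancellation.

\subsection{A corrected theorem}\label{sec-main}

We replace A1--A3 by the following conditions.
\begin{itemize}
\item[B1:] $s$ and $t$ are regular, and
$Es(U_1,\ldots,U_r)=Et(V_1,\ldots,V_r)=0$.
\item[B2:] $\max_i|\hat U_i-U_i|=O_p(n^{-\beta_1})$ and
$\max_i|\hat V_i-V_i|=O_p(n^{-\beta_2})$, where $\beta_1,\beta_2\in(0,1]$.
\item[B3:] The $\hat U_i$ are functions of $(X_j,Y_j)_{j\le n}$, and the
$\hat V_i$ are functions of $(X_j,Z_j)_{j\le n}$.
\end{itemize}
Condition B1 holds for all the statistics of Section~\ref{sec-stat}. Condition
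B2 follows from A3 when the data lie in a compact set. Condition B3 holds when
the two conditional distributions are fitted separately.

\begin{theorem}\label{th-main}
Assume $Y\ind Z|X$ and {\rm B1--B3}. Then
\begin{equation}\label{correct}
   n^\alpha G_n=O_p\big(n^{-\min(\beta_1,\beta_2)}+n^{1/2-\beta_1-\beta_2}\big)
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\alpha=1/2$;
\item[\rm(b)] $\alpha=1$, $\beta_1+\beta_2\ge1/2$, and $\theta$ is $\Delta$,
$R$, $\kappa$ or $\tau^*$. For $\tau^*$ we require that neither the $\hat U_i$
nor the $\hat V_i$ have ties.
\end{itemize}
In particular, in these cases $n^\alpha G_n\to0$ in probability if
$\beta_1+\beta_2>1/2$, and~{\rm(\ref{claim})} holds as published if
$\max(\beta_1,\beta_2)\ge1/2$.
\end{theorem}

\begin{proof}{Proof of (a)}
Fix $M\ge1$ and put $\delta_k=Mn^{-\beta_k}$, so that $\delta_k\ge1/n$. On the
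event $\max_i|\hat U_i-U_i|>\delta_1$, replace the vector $\hat U$ by $U$, and
treat $\hat V$ likewise. This preserves B3. By B2, it changes $G_n$ only on an
event whose probability is arbitrarily small for large $M$ and $n$. We may thus
assume that
\begin{equation}\label{trunc}
   |\hat U_i-U_i|\le\delta_1,\qquad|\hat V_i-V_i|\le\delta_2
   \qquad\mbox{for all }i,
\end{equation}
and it suffices to prove $n^\alpha E|G_n|=O(\varepsilon)$, where
$\varepsilon=\delta_1+\delta_2+\sqrt n\,\delta_1\delta_2$. Below, $C$ denotes
constants that depend only on the kernels.

With $d_I=s(\hat U_I)-s(U_I)$ and $e_I=t(\hat V_I)-t(V_I)$, we have
$G_n=L_1+L_2+Q$, where
\[
   L_1=\frac1{n^r}\sum_Id_I\,t(V_I),\qquad
   L_2=\frac1{n^r}\sum_Is(U_I)\,e_I,\qquad
   Q=\frac1{n^r}\sum_Id_Ie_I .
\]
Call a pair $\{i,j\}$ with $i\ne j$ {\em close} if $|U_i-U_j|\le2\delta_1$. A
given pair is close with probability at most $4\delta_1$. Two different pairs
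are both close with probability at most $16\delta_1^2$, as one sees by first
integrating over a variable that occurs in only one of them. A pair that is not
close keeps its order under estimation. Hence, by regularity,
\begin{equation}\label{envelope}
   |d_I|\le C(\delta_1+N_I),
\end{equation}
where $N_I$ is the number of close pairs among the entries of $I$. As $d_J$ is
bounded, it follows that
\begin{equation}\label{moments}
   E|d_I|\le C\delta_1,\qquad
   E|d_Id_J|\le
   \begin{cases}
   C\delta_1^2&\mbox{if $I$ and $J$ share at most one entry,}\\
   C\delta_1&\mbox{always.}
   \end{cases}
\end{equation}
The bound~(\ref{envelope}) depends only on the $U_i$, and its analogue for
$e_I$ depends only on the $V_i$. The two bounds are independent, so
$E|Q|\le C\delta_1\delta_2$.

Tuples with a repeated entry make up a fraction $O(1/n)$ of all tuples, so they
contribute at most $C\delta_1/n$ to $E|L_1|$. Let $L_1'$ be the rest of $L_1$.
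By B3 and~(\ref{null}), the array $(d_I)$ is independent of $(V_i)$. Summing
over tuples with distinct entries, we get
\begin{equation}\label{second}
   E(L_1')^2=\frac1{n^{2r}}\sum_{I,J}E[d_Id_J]\;E[t(V_I)t(V_J)].
\end{equation}
Terms with $I$ and $J$ disjoint vanish because $t$ has mean zero. The fraction
of pairs $(I,J)$ sharing $k$ entries is $O(n^{-k})$. So~(\ref{moments}) gives
\[
   E(L_1')^2\le C(\delta_1^2/n+\delta_1/n^2)\le C\delta_1^2/n .
\]
The term $L_2$ is symmetric, and therefore $\sqrt n\,E|G_n|\le C\varepsilon$.
\end{proof}

\begin{proof}{Proof of (b)}
We keep~(\ref{trunc}) and the notation above, and first consider $\Delta$, $R$
and $\kappa$.

{\em The linear terms.} The kernels change sign under each of two disjoint
exchanges of arguments. These are $(2\,3)$ and $(4\,5)$ for $\Delta$ and $R$,
and $(1\,4)$ and $(2\,3)$ for $\kappa$. If $J$ contains neither of the two
entries of $I$ moved by one such exchange, then swapping the corresponding
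$V_i$ shows that $E[t(V_I)t(V_J)]=0$. So in every nonzero term
of~(\ref{second}), $I$ and $J$ share at least two entries, one for each
exchange.

If they share no others, then $E|d_Id_J|\le C\delta_1^2$. For $\kappa$ this
holds because $s$ is Lipschitz. For $\Delta$ and $R$, the event $d_Id_J\ne0$
requires a close pair containing $i_1$ and a close pair within $J$, and these
pairs differ because $i_1$ is not in $J$. Consequently
\[
   E(L_1')^2\le C(\delta_1^2/n^2+\delta_1/n^3)\le C\delta_1^2/n^2 ,
\]
and $nE|L_1|\le C\delta_1$. In the same way $nE|L_2|\le C\delta_2$, with $i_6$
in place of $i_1$ for $R$.

{\em The product term.} Consider one of the squares in~(\ref{squares}). It is
$\cov_n(f,g)^2$ with $f_i=\one(U_i\le u)$ and $g_i=\one(V_i\le v)$, where
either $(u,v)$ is fixed, or $(u,v)=(U_j,V_k)$ with $j$ and $k$ fixed.
Substituting the estimated ranks everywhere, also in the thresholds $U_j$ and
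$V_k$, changes $f$ and $g$ into $f+f'$ and $g+g'$, say. Put
\[
   c=\cov_n(f,g),\quad p=\cov_n(f',g),\quad q=\cov_n(f,g'),\quad
   w=\cov_n(f',g').
\]
Since $Q=\hat\theta(\hat U,\hat V)-\hat\theta(\hat U,V)-\hat\theta(U,\hat V)
+\hat\theta(U,V)$, the term $Q$ (or $Q/4$ for $\kappa$) is an average of the
quantities
\begin{equation}\label{expand}
   (c+p+q+w)^2-(c+p)^2-(c+q)^2+c^2=2pq+2(c+p+q)w+w^2 .
\end{equation}

Let $\chi_i=\one(|U_i-u|\le2\delta_1)$, except that $\chi_j=0$ when the
threshold is $U_j$. Define $\psi_i$ from the $V_i$ in the same way. Then
$|f_i'|\le\chi_i$ and $|g_i'|\le\psi_i$, and the vectors $\chi$ and $\psi$ are
independent. Also $E\chi_i\le4\delta_1$ and $E\chi_i\chi_l\le16\delta_1^2$ for
$i\ne l$, and similarly for $\psi$. From
$|w|\le n^{-1}\sum_i\chi_i\psi_i+\bar\chi\bar\psi$ and $\delta_k\ge1/n$ we get
\[
   nEw^2\le C(n\delta_1^2\delta_2^2+\delta_1\delta_2)\le C\varepsilon^2 .
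\]
The variables $g_i-v$ are bounded by one. They are orthogonal, because each of
them, except the $k$th when $v=V_k$, has mean zero given the other $V_l$. So
for any bounded vector $b$ determined by the $(X_i,Y_i)$,
\[
   E\cov_n(b,g)^2=E\Big[\frac1n\sum_i(b_i-\bar b)(g_i-v)\Big]^2
   \le\frac1{n^2}\sum_iEb_i^2 .
\]
Taking $b=f$ and $b=f'$, and arguing symmetrically for $q$, we obtain
\[
   nEc^2\le1,\qquad nEp^2\le\min(1,4\delta_1),\qquad nEq^2\le\min(1,4\delta_2).
\]
The Cauchy--Schwarz inequality applied to~(\ref{expand}) now gives
$nE|Q|\le C(\varepsilon+\varepsilon^2)$. This is $O(\varepsilon)$, since
$\varepsilon$ is bounded when $\beta_1+\beta_2\ge1/2$.

{\em The statistic $\tau^*$.} For any regular kernels, tuples with a repeated
entry contribute at most $C(\delta_1+\delta_2)/n$ to $G_n$ in mean absolute
value, by~(\ref{moments}). The remaining tuples contribute $1+O(1/n)$ times the
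gap of the $U$-statistic. So the bound $nE|G_n|=O(\varepsilon)$ holds for
$\hat\theta$ if and only if it holds for $\tilde\theta$.
By~(\ref{identity}), it passes from $\Delta$ and $R$ to $\tau^*$.
\end{proof}

The last step also shows that the theorem holds for $U$-statistics. Ties can
always be removed without affecting B2 or B3: replace $\hat U_i$ by
$(1-\eta)\hat U_i+\eta i/n$, with $\eta\in(0,1/n)$ chosen from the $\hat U_i$ so
that the new values are distinct, and treat the $\hat V_i$ likewise.

\subsection{Rougher kernels and behaviour under alternatives}\label{sec-rough}

The proof of part (a) also shows what remains true for bounded kernels that
satisfy only A1. Let
\[
   \omega_s(\delta)=E\sup\big\{|s(z)-s(U_1,\ldots,U_r)|:\
   z\in[0,1]^r,\ \max_k|z_k-U_k|<\delta\big\}.
\]
This is a version of the averaged modulus of Sendov and Popov (1988). For
bounded $s$, A1 and dominated convergence give $\omega_s(\delta)\to0$ as
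$\delta\to0$.

\begin{theorem}\label{th-rough}
Let $s$ and $t$ be bounded, and assume {\rm A1} and {\rm B2}. Then $G_n\to0$ in
probability, whether or not $Y\ind Z|X$. Suppose in addition that $Y\ind Z|X$,
that {\rm B3} holds, that $s$ and $t$ have mean zero, and that
\[
   \sqrt n\;\omega_s(Mn^{-\beta_1})\,\omega_t(Mn^{-\beta_2})\to0
   \qquad\mbox{for every }M>0 .
\]
Then $\sqrt n\,G_n\to0$ in probability.
\end{theorem}

\begin{proof}{Proof}
Assume~(\ref{trunc}) as before, and put $\omega_1=\omega_s(2\delta_1)$ and
$\omega_2=\omega_t(2\delta_2)$. Tuples with a repeated entry contribute
$O(1/n)$ to each of $L_1$, $L_2$ and $Q$. For the other tuples, $|d_I|$ is
bounded by a function of $U_I$ with mean $\omega_1$, and $|e_I|$ by a function
of $V_I$ with mean $\omega_2$. Thus $E|G_n|\le C(\omega_1+\omega_2+1/n)\to0$.
Under the additional assumptions the two bounds are independent, so
$E|Q|\le\omega_1\omega_2+C/n$. Finally,~(\ref{second}) gives
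$nE(L_1')^2\le C\omega_1\to0$, and $L_2$ is symmetric.
\end{proof}

\section{Sharpness of the corrected theorem}\label{sec-sharp}

We ask two questions about Theorem~\ref{th-main}(a): whether its remainder can
be improved, and whether its assumptions can be dropped.

For the first, take the model of Theorem~\ref{th-counter} with arbitrary
$\beta_1,\beta_2\in(0,1]$, and define the estimators by the right side
of~(\ref{mix}) without the error term. Then B1--B3 hold and $G_n$
equals~(\ref{three}) exactly. Hence
\[
   \sqrt n\,G_n=\gamma_1\xi_n+\gamma_2\zeta_n
   +\sqrt n\,\gamma_1\gamma_2\big(\tfrac14+o_p(1)\big),
\]
where $(\xi_n,\zeta_n)$ has a centered normal limit with variances $1/36$ and
covariance $1/144$. So the order in~(\ref{correct}) is attained. Under the
assumptions of part~(a), negligibility is therefore guaranteed exactly when
$\beta_1+\beta_2>1/2$, and the published remainder exactly when
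$\max(\beta_1,\beta_2)\ge1/2$.

For the second question, each example below gives up one assumption and keeps
the others, with $\beta_1+\beta_2>1/2$. In each, $\sqrt n\,G_n$ fails to tend
to zero. Throughout, $Y=U$ and $Z=V$ are uniform and $(U,V)\ind X$. Unless
stated otherwise, $X$ is constant, $U\ind V$, and $\theta$ is the covariance.

\begin{enumerate}
\item {\em The null hypothesis.} Let $U=V$ and use empirical distribution
functions, so that $\beta_1=\beta_2=1/2$. Then
$\hat\theta(\hat U,\hat V)=(1-n^{-2})/12$ is not random, and $\sqrt n\,G_n$
converges in law to $N(0,1/180)$.

\item {\em Zero means.} Use empirical distribution functions with $r=1$,
$s(z)=z-1/2$ and $t=1$. Then $G_n=(n+1)/(2n)-\bar U$, and $\sqrt n\,G_n$
converges in law to $N(0,1/12)$.

\item {\em Regularity in place of\/ {\rm A1}.} Let $r=1$ and
$s(z)=t(z)=\sum_{k\ge1}k^{-2}\cos(2^{k+1}\pi z)$, which is continuous with mean
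zero. Let the estimators round down to a multiple of $2^{-m}$, where
$m=\lceil(\log n)^2\rceil$. Their errors are $O(n^{-\beta})$ for every $\beta$.
On this grid, the $k$th cosine averages to zero if $k<m$ and equals one if
$k\ge m$. So $Es(\hat U_1)\ge1/m$ and $G_n\ge m^{-2}+O_p(n^{-1/2})$.
Thus~(\ref{claim}) fails here for every $\alpha>0$, and no condition on the
exponents alone can repair it.

\item {\em Condition {\rm B2} in place of\/ {\rm A3}.} Let $X$ take positive
integer values, with $\pi_n=P(X>n)=(n+1)^{-1/3}$. Let both estimators be exact
for $x\le n$, and be the distribution function of a point mass at zero for
$x>n$. Then A3 holds for all exponents. But $\hat U_i=\hat V_i=1$ whenever
$X_i>n$, and so $G_n=\pi_n(1-\pi_n)/4+O_p(n^{-1/2})$.

\item {\em Separate fitting.} Let $X$ be uniform on $[0,1]$, so that the $X_i$
are distinct and the estimator can be prescribed at each of them. Take
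$\hat U_i=U_i+n^{-1/3}(V_i-U_i)$ and $\hat V_i=V_i$. Then B2 holds with
$\beta_1=1/3$ and $\beta_2=1$, but $n^{1/3}G_n\to1/12$ in probability.
\end{enumerate}

\section{Remarks}

The partial copula method itself survives the correction. Under the null
hypothesis the $(U_i,V_i)$ are uniform on the unit square, so the quantiles of
$\hat\theta(U,V)$ can be tabulated. For the five statistics,
$n^\alpha\hat\theta(U,V)$ has a continuous limit law by the standard theory of
$V$-statistics (Serfling, 1980), with $\alpha=1/2$ for the covariance and
$\tau$, and $\alpha=1$ for the other three. Under the conditions of
Theorem~\ref{th-main} with $\beta_1+\beta_2>1/2$, comparing
$\hat\theta(\hat U,\hat V)$ with these quantiles therefore gives a test of the
correct asymptotic level. By Theorem~\ref{th-rough}, the two-sided test is
consistent against every alternative for which B2 holds and
$\theta(U,V)\ne0$.

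We have not studied the validity of permutation critical values under B1--B3,
nor $\tau^*$ with unbroken ties. At the scale $\alpha=1$, our result covers the
four named statistics, and we make no claim for other degenerate kernels.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bergsma, W. P. (2004). Testing conditional independence for continuous
random variables. Eurandom report 2004-048.
\item Bergsma, W. P. (2006). A new correlation coefficient, its orthogonal
decomposition, and associated tests of independence. arXiv:math/0604627.
\item Bergsma, W. P. (2011). Nonparametric testing of conditional independence
by means of the partial copula. arXiv:1101.4607.
\item Bergsma, W. P., \& Dassios, A. (2014). A consistent test of independence
based on a sign covariance related to Kendall's tau. {\em Bernoulli, 20},
1006--1028.
\item Blum, J. R., Kiefer, J., \& Rosenblatt, M. (1961). Distribution free
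tests of independence based on the sample distribution function.
{\em Ann. Math. Statist., 32}, 485--498.
\item Cai, Z., Li, R., \& Zhang, Y. (2022). A distribution free conditional
independence test with applications to causal discovery.
{\em J. Mach. Learn. Res., 23}(85), 1--41.
\item Drton, M., Han, F., \& Shi, H. (2020). High-dimensional consistent
independence testing with maxima of rank correlations.
{\em Ann. Statist., 48}, 3206--3227.
\item Even-Zohar, C. (2020). independence: Fast rank tests. arXiv:2010.09712.
\item Gijbels, I., Omelka, M., \& Veraverbeke, N. (2015). Partial and average
copulas and association measures. {\em Electron. J. Statist., 9}, 2420--2474.
\item Hoeffding, W. (1948a). A class of statistics with asymptotically normal
distribution. {\em Ann. Math. Statist., 19}, 293--325.
\item Hoeffding, W. (1948b). A non-parametric test of independence.
{\em Ann. Math. Statist., 19}, 546--557.
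\item Petersen, L., \& Hansen, N. R. (2021). Testing conditional independence
via quantile regression based partial copulas.
{\em J. Mach. Learn. Res., 22}, 1--47.
\item Portier, F., \& Segers, J. (2018). On the weak convergence of the
empirical conditional copula under a simplifying assumption.
{\em J. Multivariate Anal., 166}, 160--181.
\item Sendov, B., \& Popov, V. A. (1988). {\em The averaged moduli of
smoothness}. Chichester: Wiley.
\item Serfling, R. J. (1980). {\em Approximation theorems of mathematical
statistics}. New York: Wiley.
\item Shah, R. D., \& Peters, J. (2020). The hardness of conditional
independence testing and the generalised covariance measure.
{\em Ann. Statist., 48}, 1514--1538.
\item Song, K. (2009). Testing conditional independence via Rosenblatt
transforms. {\em Ann. Statist., 37}, 4011--4045.
\item Yanagimoto, T. (1970). On measures of association and a related problem.
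{\em Ann. Inst. Statist. Math., 22}, 57--63.
\end{list}

\end{document}
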